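# A short convergence proof for the dual-relaxed inertial proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Dang stated a finite-length convergence theorem for a dual-relaxed inertial proximal ADMM that minimizes $F(Ax)+G(y)+H(x,y)$, where $F$ and $H$ are smooth and $G$ is proper and lower semicontinuous. We give a shorter proof that uses no Lyapunov function. The auxiliary variable and the multiplier only track the gradient of $F$, and the triangle inequality bounds the tracking error. Under conditions implied by their smoothness and parameter assumptions, we prove that if the iterates $(x^k,y^k)$ have a cluster point at which the objective has the Kurdyka–Łojasiewicz (KŁ) property, then the whole primal–dual sequence has finite length and converges to a critical point of the augmented Lagrangian. A cluster point exists whenever the objective is coercive. Two boundedness assumptions of the original theorem can never hold. Our result covers that theorem both as printed and under any repair of these two assumptions that keeps the iterates bounded.

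**Keywords:** ADMM; Inertial effect; Gradient tracking; Kurdyka–Łojasiewicz property

## 1 Introduction

We consider the problem

$$\min_{(x,y)\in\mathbb R^m\times\mathbb R^q}\ \Phi(x,y):=F(Ax)+G(y)+H(x,y).\tag{1.1}$$

Here $m,p,q\ge1$, the map $A:\mathbb R^m\to\mathbb R^p$ is linear, $F$ and $H$ are real-valued and continuously differentiable, and $G:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. Splitting $z=Ax$ leads to the augmented Lagrangian

$$L_\beta(x,y,z,u)=F(z)+G(y)+H(x,y)+\langle u,Ax-z\rangle+\frac\beta2\|Ax-z\|^2 .$$

Boţ, Csetnek and Nguyen [4] proposed a full splitting method for (1.1). Liu, Wang and Dang [9] then introduced a variant with inertia in all three subproblems and a second relaxation term in the dual step. Their main result [9, Theorem 3.3] asserts that the iterates have finite length and converge to a critical point of $L_\beta$.

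The proof in [9], the only one we know of, follows the usual pattern for nonconvex ADMM [4, 5, 7, 14]. It constructs the regularized Lagrangian

$$\hat L_\beta(x,y,z,u,x',y',z')=L_\beta(x,y,z,u)+\eta_1\|x-x'\|^2+\eta_2\|y-y'\|^2+\eta_3\|z-z'\|^2,$$

with weights $\eta_i>0$ tuned to make it decrease, and estimates its subgradients in seven blocks. It then studies the set of cluster points, applies the uniformized KŁ property to $\hat L_\beta$, and solves a two-step recursive inequality. None of these steps is needed below. The contributions of this paper are the following.

(1) We treat the algorithm as an inexact alternating minimization of $\Phi$ itself. The error is governed by one stable recursion, which gives a descent inequality for $\Phi$ over any range of iterations.

(2) We apply the KŁ inequality of $\Phi$ at a single cluster point and compare it with the tail sums of the squared steps. The resulting bound telescopes directly.

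(3) We show that two assumptions of [9] are unsatisfiable, and we replace them by the existence of a cluster point, which coercivity of $\Phi$ guarantees. Our other hypotheses all follow from those of [9]. The penalty parameter need only be at least four times the Lipschitz constant of $\nabla F$, together with a lower bound on the proximal parameter $\alpha$.

Several ingredients come from earlier work. Expressing the multiplier through the gradient of the smooth block is standard [7, 14], and identity (3.4) below is [9, (3.8)]. Bounding a tracking error in a sequence norm is the small-gain method, used by Nedić, Olshevsky and Shi [11] in distributed optimization. The use of tail sums is a discrete version of an idea of Feireisl and Simondon [6]. Comparing a desingularizing function with $\sqrt t$ to absorb a quadratic term appears in [2]. The argument that traps the iterates near a cluster point is that of Attouch, Bolte and Svaiter [1]. Related KŁ analyses of non-descent methods are given in [10, 12]. For a different problem class, Lin, Yang, Chen and Ma [8] prove convergence of ADMM from a power-type KŁ inequality for the objective at one cluster point, by means of a Lyapunov function.

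Section 2 fixes the notation. Section 3 states the algorithm and contains the complete proof. Section 4 gives two examples, and Section 5 concludes.

## 2 Notation and preliminaries

Norms and distances are Euclidean, and $\partial f$ is the limiting subdifferential. A function is *coercive* if its sublevel sets are bounded. We use the following textbook facts [13, Chapters 8 and 10] for a proper lower semicontinuous $f$.

- If $v$ minimizes $f$, then $0\in\partial f(v)$.
- If $g$ is $C^1$, then $\partial(f+g)=\partial f+\nabla g$.
- If $v^i\to v$, $f(v^i)\to f(v)<\infty$ and $\operatorname{dist}(0,\partial f(v^i))\to0$, then $0\in\partial f(v)$.

In particular,

$$\partial\Phi(x,y)=\{A^T\nabla F(Ax)+\nabla_xH(x,y)\}\times\big(\partial G(y)+\nabla_yH(x,y)\big).\tag{2.1}$$

We also use the descent lemma: if $\nabla F$ is $l$-Lipschitz, then $F(z+a)\le F(z)+\langle\nabla F(z),a\rangle+\frac l2\|a\|^2$.

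**Definition 2.1** (KŁ property [1]). A proper lower semicontinuous $f$ has the *KŁ property* at $v^*\in\operatorname{dom}\partial f$ if there are $\rho,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with $\varphi'$ continuous and positive on $(0,\eta)$, such that

$$\varphi'\big(f(v)-f(v^*)\big)\operatorname{dist}(0,\partial f(v))\ge1\quad\text{whenever }\|v-v^*\|<\rho\text{ and }0<f(v)-f(v^*)<\eta .$$

It is a *KŁ function* if this holds at every point of $\operatorname{dom}\partial f$.

**Lemma 2.1.** *If $0\in\partial\Phi(x,y)$, then $(x,y,Ax,\nabla F(Ax))$ is a critical point of $L_\beta$. If $\hat L_\beta$ is a KŁ function, then so is $\Phi$.*

*Proof.* For $w=(x,y)$ put $\iota(w)=(x,y,Ax,\nabla F(Ax))$ and $\hat\iota(w)=(\iota(w),x,y,Ax)$. Then $\hat L_\beta\circ\hat\iota=\Phi$. By the sum rule and (2.1), both $\partial L_\beta(\iota(w))$ and $\partial\hat L_\beta(\hat\iota(w))$ have the form $\partial\Phi(w)\times\{0\}$. This gives the first claim. Since $\hat\iota$ is continuous, the KŁ inequality for $\hat L_\beta$ near $\hat\iota(w^*)$ restricts to the KŁ inequality for $\Phi$ near $w^*$. ∎

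## 3 Algorithm and its convergence

**Algorithm 3.1** ([9]). Let $\alpha,\beta,\tau>0$ and $0<\theta<1$. Choose $(x^0,y^0,z^0)=(x^1,y^1,z^1)$ and $u^1$. For any sequence $v$ write $\bar v^k=v^k-\theta(v^k-v^{k-1})$. For $k\ge1$ take

$$y^{k+1}\in\arg\min_y\big\{G(y)+H(x^k,y)+\tau\|y-\bar y^k\|^2\big\},\tag{3.1a}$$

$$z^{k+1}\in\arg\min_z\Big\{F(z)+\langle u^k,Ax^k-z\rangle+\frac\beta2\|Ax^k-z\|^2+\tau\|z-\bar z^k\|^2\Big\},\tag{3.1b}$$

$$x^{k+1}\in\arg\min_x\Big\{H(x,y^{k+1})+\langle u^k,Ax-z^{k+1}\rangle+\frac\beta2\|Ax-z^{k+1}\|^2+\frac\alpha2\|x-x^k\|^2+\tau\|x-\bar x^k\|^2\Big\},\tag{3.1c}$$

$$u^{k+1}=u^k-\beta(z^{k+1}-Ax^{k+1})-2\tau(z^{k+1}-\bar z^k).\tag{3.1d}$$

As in [9], the minimizers are assumed to exist, and any choice among them is allowed. We write $w^k=(x^k,y^k)$, $\omega^k=(x^k,y^k,z^k,u^k)$ and $\Phi_k=\Phi(w^k)$. By (3.1a), $\Phi_k$ is finite for $k\ge2$.

Theorem 3.3 of [9] assumes that $\hat L_\beta$ is a KŁ function and that the following holds.

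**Assumption A** ([9]).

(i) $\nabla F$ is $l$-Lipschitz.

(ii) $L_\beta$ is bounded below.

(iii) $\nabla_yH(\cdot,y)$ is Lipschitz, with a constant independent of $y$.

(iv) $0<\theta<\frac12$, and

$$\beta>\frac{3(1+\tau)l^2+2\tau+2\tau\theta^2}{(1-2\theta)\tau},\qquad \frac\alpha2+(1-2\theta)\tau>6\beta(1+\tau)\|A\|^2 .$$

(v) The set $\{\omega:L_\beta(\omega)\le L_\beta(\omega^1)\}$ is bounded.

*Remark 3.1.* For every $(x,y)\in\operatorname{dom}\Phi$ and every $z\ne Ax$, we have $L_\beta\big(x,y,z,-t(Ax-z)\big)\to-\infty$ as $t\to+\infty$. Hence A(ii) and A(v) never hold, and [9, Theorem 3.3] as printed is vacuously true. Our proof does not use this shortcut. In [9] these two conditions serve only to bound the iterates and the values of $L_\beta$ along them. We ask instead for a cluster point of $\{w^k\}$. Example 4.2 shows that some such condition is necessary.

Throughout the rest of this section we assume the following.

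**Assumption B.** Conditions A(i) and A(iii) hold, and with $\gamma:=5\beta+8\tau$,

$$0<\theta<\frac12,\qquad\beta\ge4l,\qquad\frac\alpha2+(1-2\theta)\tau>\gamma\|A\|^2 .\tag{3.2}$$

*Remark 3.2.* A(iv) implies (3.2). Indeed, it gives $\beta>3l^2+2\ge4l$, and $\beta>2$ gives $6\beta(1+\tau)\ge\gamma$.

Put

$$s^k=w^{k+1}-w^k,\qquad a^k=A(x^{k+1}-x^k),\qquad e^k=z^{k+1}-Ax^k,\qquad d_k^2=\sum_{i=k-2}^{k}\big(\|s^i\|^2+\|e^i\|^2\big),$$

with $d_k\ge0$. These definitions give

$$z^{k+1}-z^k=e^k-e^{k-1}+a^{k-1},\qquad z^k-Ax^k=e^{k-1}-a^{k-1}.\tag{3.3}$$

The letter $C$ denotes positive constants that do not depend on the iteration indices and may change from line to line. Given $3\le k\le n$, we measure a sequence $v$ by

$$|v|=\Big(\sum_{j=k}^n\|v^j\|^2\Big)^{1/2}.$$

Delaying $s$, $a$ or $e$ by one or two indices increases this norm by at most $Cd_k$, since the new terms are controlled by $d_k$.

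The first lemma shows that $u^k-\beta e^k$, the vector that the $x$-step uses in place of $\nabla F(Ax^k)$, tracks this gradient.

**Lemma 3.1** (Tracking). *Let $\varepsilon^j=u^j-\beta e^j-\nabla F(Ax^j)$. For $j\ge2$,*

$$u^j=\nabla F(z^j)+\beta a^{j-1},\tag{3.4}$$

$$\|\varepsilon^j\|\le\frac\beta4\|e^{j-1}-a^{j-1}\|+\beta\|a^{j-1}-e^j\|.\tag{3.5}$$

*Moreover, for $3\le k\le n$,*

$$|e|\le C(|a|+d_k),\qquad|\varepsilon|\le\gamma|a|+Cd_k .$$

*Proof.* The optimality condition of (3.1b) reads

$$\nabla F(z^{j+1})=u^j-\beta e^j-2\tau(z^{j+1}-\bar z^j).\tag{3.6}$$

Comparing it with (3.1d) gives (3.4). Thus $\varepsilon^j=\nabla F(z^j)-\nabla F(Ax^j)+\beta(a^{j-1}-e^j)$, and (3.5) follows from (3.3) and $l\le\beta/4$.

Now insert (3.4) into (3.6), and expand $z^{j+1}-\bar z^j=(z^{j+1}-z^j)+\theta(z^j-z^{j-1})$ by (3.3). We obtain

$$(\beta+2\tau)e^j=2\tau\big((1-\theta)e^{j-1}+\theta e^{j-2}\big)+(\beta-2\tau)a^{j-1}-2\tau\theta a^{j-2}-\big(\nabla F(z^{j+1})-\nabla F(z^j)\big).$$

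The triangle inequality for $|\cdot|$, with (3.3) applied to the last term, gives

$$(\beta+2\tau)|e|\le2\tau|e|+(\beta+3\tau)|a|+\frac\beta4\big(2|e|+|a|\big)+Cd_k .$$

Hence $|e|\le\big(\frac52+\frac{6\tau}\beta\big)|a|+Cd_k$. By (3.5),

$$|\varepsilon|\le\frac{5\beta}4\big(|e|+|a|\big)+Cd_k\le\Big(\frac{35}8\beta+\frac{15}2\tau\Big)|a|+Cd_k\le\gamma|a|+Cd_k .\qquad∎$$

**Lemma 3.2** (Summed descent). *There is $c>0$ such that, for $3\le k\le n$,*

$$\Phi_{n+1}+c\sum_{j=k}^nd_j^2\le\Phi_k+Cd_k^2 .\tag{3.7}$$

*Proof.* Since $Ax-z^{j+1}=A(x-x^j)-e^j$, the function minimized in (3.1c) at iteration $j$ is, up to a constant,

$$H(x,y^{j+1})+\big\langle\nabla F(Ax^j)+\varepsilon^j,A(x-x^j)\big\rangle+\frac\beta2\|A(x-x^j)\|^2+\frac\alpha2\|x-x^j\|^2+\tau\|x-\bar x^j\|^2 .\tag{3.8}$$

Compare $x^{j+1}$ with $x^j$ in (3.8), compare $y^{j+1}$ with $y^j$ in (3.1a), and add the descent lemma in the form

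$$F(Ax^{j+1})\le F(Ax^j)+\langle\nabla F(Ax^j),a^j\rangle+\frac\beta2\|a^j\|^2 .$$

Because $w^{j+1}-\bar w^j=s^j+\theta s^{j-1}$ and $w^j-\bar w^j=\theta s^{j-1}$, the result is

$$\Phi_{j+1}-\Phi_j\le-\langle\varepsilon^j,a^j\rangle-\frac\alpha2\|x^{j+1}-x^j\|^2-\tau\|s^j\|^2-2\theta\tau\langle s^j,s^{j-1}\rangle .$$

Let $X^2=\sum_{j=k}^n\|x^{j+1}-x^j\|^2$, so that $X\le|s|$ and $|a|\le\|A\|X$. Summing over $j$ and using the Cauchy–Schwarz inequality and Lemma 3.1, we get

$$\Phi_{n+1}-\Phi_k\le\Big(\gamma\|A\|^2-\frac\alpha2\Big)X^2-(1-2\theta)\tau|s|^2+Cd_k|s|\le-2c_0|s|^2+Cd_k|s|,$$

where $2c_0=(1-2\theta)\tau-\max\{0,\gamma\|A\|^2-\alpha/2\}$ is positive by (3.2). By Young's inequality the right side is at most $-c_0|s|^2+Cd_k^2$. Finally, Lemma 3.1 gives

$$\sum_{j=k}^nd_j^2\le3\big(|s|^2+|e|^2+d_k^2\big)\le C\big(|s|^2+d_k^2\big),$$

and (3.7) follows. ∎

**Theorem 3.1** (Boundedness). *Under Assumption B, if $\Phi$ is coercive, then $\{w^k\}$ is bounded.*

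*Proof.* By (3.7), $\Phi_{n+1}\le\Phi_3+Cd_3^2$ for all $n\ge3$. ∎

**Lemma 3.3.** *For $k\ge3$, $\operatorname{dist}(0,\partial\Phi(w^k))\le Cd_k$.*

*Proof.* The optimality conditions of (3.8) and (3.1a) at iteration $k-1$ are

$$A^T\nabla F(Ax^{k-1})+\nabla_xH(x^k,y^k)=-A^T(\varepsilon^{k-1}+\beta a^{k-1})-\alpha(x^k-x^{k-1})-2\tau(x^k-\bar x^{k-1}),$$

$$\partial G(y^k)+\nabla_yH(x^{k-1},y^k)\ni-2\tau(y^k-\bar y^{k-1}).$$

By (3.5), both right sides have norm at most $Cd_k$. By A(i) and A(iii), replacing $x^{k-1}$ with $x^k$ on the left sides costs at most $Cd_k$. The claim follows from (2.1). ∎

**Theorem 3.2** (Subsequence convergence). *Under Assumption B, let $w^*=(x^*,y^*)$ be a cluster point of $\{w^k\}$ and put $\Phi^*=\Phi(w^*)$. Then $\Phi_k\to\Phi^*<\infty$, $0\in\partial\Phi(w^*)$, and*

$$c\sum_{j\ge k}d_j^2\le\Phi_k-\Phi^*+Cd_k^2\qquad(k\ge3).\tag{3.9}$$

*Proof.* Let $w^{k_i}\to w^*$. In (3.7), let $n+1=k_i\to\infty$. Lower semicontinuity gives $\Phi^*<\infty$ and (3.9). In particular $d_k\to0$, and so $\liminf\Phi_k\ge\Phi^*$.

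It follows that $x^{k_i-1}\to x^*$ and $\bar y^{k_i-1}\to y^*$. Comparing $y^{k_i}$ with $y^*$ in (3.1a) then gives $\limsup G(y^{k_i})\le G(y^*)$, so $\Phi_{k_i}\to\Phi^*$. Taking $k=k_i$ in (3.7), we obtain $\limsup\Phi_n\le\Phi^*$. Thus $\Phi_k\to\Phi^*$, and Lemma 3.3 yields $0\in\partial\Phi(w^*)$. ∎

**Theorem 3.3** (Strong convergence). *Under Assumption B, suppose that $\{w^k\}$ has a cluster point $w^*=(x^*,y^*)$ at which $\Phi$ has the KŁ property. Then:*

(i) $\sum_{k\ge1}\|\omega^{k+1}-\omega^k\|<\infty$;

(ii) *$\omega^k$ converges to $(x^*,y^*,Ax^*,\nabla F(Ax^*))$, which is a critical point of $L_\beta$.*

*Proof.* Take $\rho,\eta,\varphi$ from Definition 2.1, and put

$$T_k=\frac c2\sum_{j\ge k}d_j^2,\qquad\psi(t)=\varphi(t)+\sqrt t .$$

By Theorem 3.2, $T_k\to0$ and $\Phi_k\to\Phi^*$. Choose $K\ge3$ so that $T_k<\eta$ and $\Phi_k-\Phi^*<\eta$ for all $k\ge K$. We claim that, for some constant $M>0$,

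$$d_k\le M\big(\psi(T_k)-\psi(T_{k+1})\big)\qquad\text{whenever }k\ge K\text{ and }\|w^k-w^*\|<\rho .\tag{3.10}$$

We may assume $d_k>0$, so that $T_k>0$. Inequality (3.9) says that $2T_k\le(\Phi_k-\Phi^*)+Cd_k^2$, so one of the two summands is at least $T_k$.

- If $\Phi_k-\Phi^*\ge T_k$, then the KŁ inequality, Lemma 3.3 and the monotonicity of $\varphi'$ give $1\le Cd_k\varphi'(T_k)$.
- If $Cd_k^2\ge T_k$, then $1\le\sqrt C\,d_k/\sqrt{T_k}$.

In both cases $1\le Cd_k\psi'(T_k)$, after enlarging $C$. Multiply by $d_k$ and use $d_k^2=\frac2c(T_k-T_{k+1})$. Since $\psi$ is concave,

$$d_k\le\frac{2C}c\,\psi'(T_k)(T_k-T_{k+1})\le\frac{2C}c\big(\psi(T_k)-\psi(T_{k+1})\big),$$

which proves (3.10).

Because $w^*$ is a cluster point, the inequality

$$\|w^k-w^*\|+M\psi(T_k)<\rho$$

holds for some $k=k_0\ge K$. By (3.10) and $\|w^{k+1}-w^k\|\le d_k$, it passes from $k$ to $k+1$. Hence (3.10) applies to every $k\ge k_0$, and

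$$\sum_{k\ge k_0}d_k\le M\psi(T_{k_0})<\infty .$$

Thus $\|s^k\|$, $\|a^k\|$ and $\|e^k\|$ are summable. So are the increments of $z^k$, by (3.3), and those of $u^k$, by (3.4) and A(i). This proves (i).

In particular $w^k\to w^*$. Then (3.3) and (3.4) give $z^k\to Ax^*$ and $u^k\to\nabla F(Ax^*)$. The limit is a critical point of $L_\beta$ by Theorem 3.2 and Lemma 2.1. ∎

**Corollary 3.1** (The theorem of Liu, Wang and Dang). *Suppose that A(i), A(iii) and A(iv) hold and that $\hat L_\beta$ is a KŁ function. If $\{w^k\}$ has a bounded subsequence, in particular if $\Phi$ is coercive, then $\{\omega^k\}$ has finite length and converges to a critical point of $L_\beta$. Consequently [9, Theorem 3.3] holds as printed, and also under any replacement of A(ii) and A(v) that keeps the iterates bounded.*

*Proof.* Assumption B holds by Remark 3.2, and $\Phi$ is a KŁ function by Lemma 2.1. Theorem 3.1 covers the coercive case. A bounded subsequence has a cluster point, which lies in $\operatorname{dom}\partial\Phi$ by Theorem 3.2. Now apply Theorem 3.3.

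As for the printed statement, Remark 3.1 shows that the set in A(v) projects onto $\operatorname{dom}\Phi$. That domain contains $w^k$ for all $k\ge2$, so A(v) formally implies that $\{w^k\}$ is bounded. ∎

## 4 Examples

The first example shows that our hypotheses can be met. The second shows that A(ii) and A(v) cannot simply be deleted.

**Example 4.1.** The first test problem of [9] is

$$\Phi(x,y)=\frac12\|Ax-b\|^2+c_1\sum_{i=1}^q|y_i|^{1/2}+\frac{c_2}2\|Bx-y\|^2,\qquad c_1,c_2>0 .$$

Suppose that $\ker A\cap\ker B=\{0\}$. On a sublevel set of $\Phi$ the vectors $y$, $Ax$ and $Bx$ are bounded, so $\Phi$ is coercive. It is semialgebraic, and every proper lower semicontinuous semialgebraic function is a KŁ function [3, Theorem 3]. The subproblems are continuous and coercive, hence solvable. Conditions A(i) and A(iii) hold, with $l=1$.

Theorems 3.1 and 3.3 therefore give convergence from every starting point whenever (3.2) holds. For instance, with $\tau=10$ one may take $\beta=4$ and any positive $\alpha\ge200\|A\|^2$, for every $\theta\in(0,\frac12)$. By comparison, A(iv) requires $\beta>57.05$ when $\tau=10$ and $\theta=0.45$.

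**Example 4.2.** Let $m=p=q=1$, $A=1$, $F=G=0$ and $H(x,y)=\arctan x$, with parameters satisfying A(iv). Conditions A(i) and A(iii) hold, and the subproblems are solvable. The function $\Phi$ is bounded below. Its gradient is continuous and never vanishes, so it is a KŁ function without critical points. By Theorem 3.2, $\{w^k\}$ has no cluster point, that is, $\|w^k\|\to\infty$.

## 5 Conclusion

The convergence of the dual-relaxed inertial proximal ADMM follows from a tracking estimate, a summed descent inequality for the objective, and a telescoping bound on tail sums. Under Assumption B, one cluster point of $(x^k,y^k)$ at which the objective has the KŁ property is enough for finite length and convergence of all the iterates. The augmented Lagrangian is needed only to state the conclusion and to compare our hypotheses with those of [9].
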